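# How Far Back Do Task Vectors Look? Copying, Recurrence, and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Jiang, Zhu and Ning model task vectors as linear combinations of demonstrations that protect a prompt against token dropout. They observe numerically that the optimal causal weights decay into the past. We ask how far back these weights reach, and answer for the global minimizers of their model. With $n$ demonstrations in dimension $d$, the answer is governed by one parameter $\tau\asymp n/d$. As $\tau\to\infty$, the squared weights decay linearly across a window of $2\sqrt\tau$ demonstrations. For bounded $\tau$, strictly causal attention has a sharp transition at $\tau_*=(3+2\sqrt2)/4$. Below it, every task vector is an exact copy of the preceding demonstration, up to sign. Just above it, the squared weights decay geometrically with the universal ratio $\sqrt2-1$. In fixed dimension, the final task vector keeps a constant weight on the newest demonstration however long the prompt is. The main tool is an asymptotically sharp uncertainty inequality for triangular matrices.

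## 1 Introduction

In in-context learning (ICL), a language model infers a task from a prompt such as *"France → Paris, Japan → Tokyo, Peru →"*. The hidden state at the last arrow, called a task vector, can make the model perform the same task in another prompt [2, 3]. Dong et al. [1] proposed that this state is a linear combination of the demonstrations. Wang et al. [4] have since found such additive structure in language models, along with a marked preference for recent demonstrations.

The model of [1] also gives task vectors a purpose: they are backups for tokens lost to dropout. Its optimal weights minimize a nonconvex quartic [1, Proposition 6]. Under a causal mask, this quartic was optimized numerically, and the decaying solution was compared with a language model [1, Figure 3(c)]. To our knowledge, nothing has been proved about the causal minimizers. Theories of position bias such as [5, 6] address a different question, namely how given attention kernels compose across layers.

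The nearest mathematical work concerns analog codes. Optimal frames for erasures are well studied without causality [7, 8]. Schulman and Srivastava [9] construct triangular codes against $\ell_1$-bounded noise and show that causality has a cost, with a gap between their upper and lower bounds. For the dropout objective, we determine both the leading constant of this cost and the shape of the optimizers.

> **Square-Root Law.** *When $n\gg d$, an optimal causal task vector typically combines the last $\Theta(\sqrt{n/d})$ demonstrations, with squared weights that fall linearly to zero.*

Our main results are:

- **Long Prompts:** We prove this law with exact constants, for every asymptotically optimal weight matrix (Theorem 3).
- **Prompts Comparable to the Dimension:** We locate the threshold at which copying stops being optimal, and identify the recurrence that replaces it (Theorem 4).
- **The Extracted Task Vector:** We prove that the recency bias at the end of the prompt does not vanish as the prompt grows (Theorem 5).

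## 2 Setting: Random Linear Regression with Token Dropout

**Notations:** Let $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The entrywise product is $\circ$, and $\|A\|_4^4=\sum_{i,j}A_{ij}^4$. An upper-triangular matrix $U$ with $N$ columns *has $k$ states* if every block $U_{1:t,\,t+1:N}$ has rank at most $k$. These are the matrices computed by time-varying linear recurrences with a $k$-dimensional state [10]. Throughout, the keep probability $p\in(0,1)$ is fixed and $q=1-p$. Limits are taken as $n\to\infty$, and $d$ may depend on $n$.

**Random Linear Regression:** The entries of $X=[x_1\cdots x_n]\in\mathbb R^{d\times n}$, $x_{\rm test}\in\mathbb R^d$ and $W\in\mathbb R^{d\times d}$ are independent standard Gaussians, and $Y=WX$. The prompt lists the triplets $(x_i,\to,y_i)$ and then the query.

**Causal Task Vectors:** The first attention layer writes $(X\Lambda_{:,j},Y\Lambda_{:,j})$ into arrow $j$, where $\Lambda\in\mathbb R^{n\times N}$. We call $\Lambda$ *causal* if $\Lambda_{ij}=0$ for $i>j$. We cover two conventions by writing $N=n+\iota$.

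- The case $\iota=1$ is the upper-triangular mask of [1].
- The case $\iota=0$ is strict causality. An arrow sees only completed demonstrations, so we discard the first arrow and renumber the others.

**Two-Layer Predictor:** Each token is kept with probability $p$ at the input of each layer. We use the predictor from the proof of [1, Proposition 6]:
$$
\hat y=YKX^\top x_{\rm test},\qquad K=O_y\Big(\sum_{t=1}^h a_tO_t+c\,\Lambda O\Lambda^\top\Big)O_x. \tag{1}
$$
The $O$'s are independent diagonal matrices with i.i.d. $\mathrm{Bern}(p)$ entries, and $a_t,c$ are trainable scalars. Besides the arrows, each demonstration is stored in $h$ of its own tokens. The model of [1] has $h=2$, and strict causality gives $h=1$.

The risk is $\mathcal L=d^{-2}\,\mathbb E\|\hat y-Wx_{\rm test}\|^2$. We condition on the survival of the query, which does not affect the minimizers. Since $c$ is free, we call $\Lambda$ *normalized* if $\|\Lambda\|_F^2=n$ and restrict attention to this case.

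## 3 Optimal Task Vector Weights

Let $r_i$ and $s_j$ be the squared norms of row $i$ and column $j$ of $\Lambda$, and let $D=\|\Lambda\Lambda^\top-I_n\|_F^2$. Define
$$
\mathcal E(\Lambda)=\alpha\|\Lambda\|_4^4+\beta\sum_i(r_i-1)^2+\gamma\sum_j(s_j-1)^2+\delta D, \tag{2}
$$
where
$$
\alpha=2q(1-p^2),\qquad \beta=2p(1-p^2),\qquad \gamma=q(d+2p^2),\qquad \delta=p(d+p^2).
$$

**Proposition 1 (Exact Risk).** *For normalized $\Lambda$, the risk minimized over $a_t$ and $c$ satisfies*
$$
\frac{\mathcal L}{1-\mathcal L}=\frac1{p^3n}\left[\beta+\delta+\left(\frac h{\alpha+\gamma}+\frac n{\gamma(n-\iota)+\mathcal E(\Lambda)}\right)^{-1}\right].
$$

The optimal weights are therefore the normalized minimizers of $\mathcal E$, for every $h$. On normalized matrices, (2) has the form of the quartic in [1]. Our coefficients differ from those printed there, so we derive them in full. For fixed $d$, Theorem 3 uses only their positivity and applies to either set. All proofs are in the appendices.

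### 3.1 Warm-up: Bidirectional Attention

**Proposition 2 (Optimal Weights; No Mask).** *Over all normalized $\Lambda$,*
$$
(\alpha n+\iota\gamma)/N\le\min\mathcal E\le2\alpha+\iota\gamma/N.
$$
*The lower bound is attained exactly when $\sqrt N\Lambda$ consists of $n$ rows of a Hadamard matrix of order $N$.*

This is a form of the known characterization of Hadamard matrices by entrywise norms [11]. The first term of (2) asks for spread-out weights, and the last asks for orthogonal rows. Without a mask, both are achievable. With a mask they conflict, because a triangular orthogonal matrix is diagonal.

### 3.2 The Square-Root Law for Long Prompts

From now on, *optimal* means minimizing $\mathcal E$ over normalized causal matrices. Set
$$
\tau=\frac{\alpha n}{\delta}=\frac{2q(1-p^2)\,n}{p\,(d+p^2)},\qquad 
\Pi^w_{ij}=\frac2w\Big(1-\frac{j-i}w\Big)_+\mathbf 1\{i\le j\}.
$$

**Theorem 3 (Optimal Weights; Long Prompts).** *Let $\iota\in\{0,1\}$, suppose $n/d\to\infty$, and put $w=2\sqrt\tau$. Then*
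$$
\min\mathcal E=\big(\tfrac43+o(1)\big)\sqrt{\alpha\delta n}.
$$
*Every normalized causal $\Lambda$ with $\mathcal E(\Lambda)\le(1+o(1))\min\mathcal E$ satisfies*
$$
\|\Lambda\circ\Lambda-\Pi^w\|_F=o(\|\Pi^w\|_F),
$$
*and lies within Frobenius distance $o(\|\Lambda\|_F)$ of a matrix with $(\frac13+o(1))w$ states.*

No shift invariance, locality or recurrent structure is assumed. They arise from two competing effects.

- **Cost of Memory:** A nearly orthogonal triangular matrix with mean lag $k$ needs about $k$ nearly vanishing singular values. These cost $\delta k$.
- **Benefit of Memory:** Among distributions on lags with large mean $k$, the linear profile has the smallest sum of squares, about $4/(9k)$. This costs $4\alpha n/(9k)$.

Balancing the two gives $k=\frac23\sqrt\tau$ and $w=3k$. The proof shows that real signed weights can attain both bounds at once while making the other two terms of (2) negligible.

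### 3.3 From Copying to Recurrence

Define
$$
\sigma=\sqrt2-1,\qquad \omega=8\sqrt2-11,\qquad \tau_*=\frac1{1-\omega}=\frac{3+2\sqrt2}4\approx1.457.
$$
Let $\pi_0=\sigma$ and $\pi_\ell=2\sigma^{\ell+1}$ for $\ell\ge1$. These numbers sum to one.

**Theorem 4 (Optimal Weights; Bounded $\tau$).**

*(a) Let $\iota=0$. Suppose that $n\ge2$ and $\tau\le\frac14$, or that $\tau\to\tau_0<\tau_*$ and $n$ is large. Then the optimal matrices are exactly the diagonal sign matrices.*

*(b) Let $\iota\in\{0,1\}$ and $\tau\to\tau_0$, where $(1-\iota)\tau_*<\tau_0\le7$. Then $\min\mathcal E=\delta(1-\iota+\omega\tau_0+o(1))$. Every optimal $\Lambda$ lies within distance $o(\|\Lambda\|_F)$ of a one-state matrix, and*
$$
\frac1n\sum_{i\le j}\big|\Lambda_{ij}^2-\pi_{j-i}\big|\to0.
$$

Under strict causality, the squared weights thus jump at $\tau_*$ from $(1,0,0,\dots)$ to approximately $(0.414,\,0.343,\,0.142,\,0.059,\dots)$. **Throughout this phase, the decay rate is independent of the dropout rate, the dimension and the prompt length.** Under the mask of [1], the extra arrow supplies one state for free, so the recurrence is already optimal for arbitrarily small $\tau_0>0$.

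## 4 Recency Bias of the Extracted Task Vector

The limiting profiles describe typical arrows. In practice one extracts the last arrow, and it behaves differently.

**Theorem 5 (Persistent Recency).** *Fix $d$ and $\iota$. For all large $n$, every optimal $\Lambda$ satisfies $s_N\le3$ and*
$$
\sum_{j=n}^N\Lambda_{nj}^2\ \ge\ \frac{\beta^2}{9(d+2)^2}.
$$

For $\iota=0$, the final task vector therefore gives a constant share of its squared weight to the newest demonstration. For $\iota=1$, the last two columns are interchangeable, and the conclusion holds for at least one of them. In contrast, Theorem 3 gives $\|\Lambda\|_4^4=O(\sqrt n)$, so only a vanishing fraction of arrows have any weight this large.

## 5 Further Discussions

**An Uncertainty Inequality.** The trade-off behind Theorem 3 can be stated without reference to transformers.

**Proposition 6.** *Let $A$ be a real upper-triangular $n\times n$ matrix such that $\|AA^\top-I\|_F^2$ tends to infinity and is $o(n)$. Then*
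$$
\|A\|_4^4\cdot\|AA^\top-I\|_F^2\ge\big(\tfrac49-o(1)\big)n.
$$
*The constant $\frac49$ is best possible.*

**Copying as a Spurious Minimum.** If $\iota=0$ and $\delta>2\alpha$, inequality (9) below shows that $\Lambda=I$ is a strict local minimizer for every $n$. For long prompts, its value $\alpha n$ exceeds the global minimum by a factor of about $\frac34\sqrt\tau$. An analysis of local minima alone would not detect the transition.

**Limitations.** Our results concern the predictor (1), and we make no empirical claim about language models. The profiles describe squared weights and do not specify signs. The term that selects the weights is small: for $n\gg d$, masking $\Lambda$ raises the optimal risk by a relative amount of order $(nd)^{-1/2}$. We do not determine the optimizers for $7<\tau_0<\infty$, or the full profile of the last column.

## 6 Conclusion

In the dropout model, the reach of a task vector is set by the ratio of prompt length to dimension. As this ratio grows, strictly causal task vectors first copy, then follow a one-state recurrence, and eventually cover a window of order $\sqrt{n/d}$. The demonstrations are exchangeable, so these forms of recency come from causal redundancy alone.

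## References

[1] Y. Dong, J. Jiang, Z. Zhu, X. Ning. Understanding task vectors in in-context learning: Emergence, functionality, and limitations. arXiv:2506.09048, 2025. Numbering follows the June 2025 version.

[2] R. Hendel, M. Geva, A. Globerson. In-context learning creates task vectors. Findings of EMNLP, 2023.

[3] E. Todd et al. Function vectors in large language models. ICLR, 2024.

[4] E. Wang, Y. Wang, A. Bakalova, M. Hahn. How few-shot examples add up: A causal decomposition of function vectors in in-context learning. arXiv:2605.16591, 2026.

[5] H. Herasimchyk, R. Labryga, T. Prusina, S. Laue. A structural theory of position bias in transformers. arXiv:2602.16837, 2026.

[6] B. D. Chowdhury. Lost in the middle at birth: An exact theory of transformer position bias. arXiv:2603.10123, 2026.

[7] R. Holmes, V. Paulsen. Optimal frames for erasures. Linear Algebra Appl. 377, 2004.

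[8] M. Haikin, M. Gavish, D. Mixon, R. Zamir. Asymptotic frame theory for analog coding. arXiv:2108.12618, 2021.

[9] L. Schulman, P. Srivastava. Online codes for analog signals. arXiv:1707.05199, 2017.

[10] P. Dewilde, A.-J. van der Veen. *Time-Varying Systems and Computations.* Kluwer, 1998.

[11] T. Banica, I. Nechita. Almost Hadamard matrices: The case of arbitrary exponents. Discrete Appl. Math. 161, 2013.

[12] P. P. Vaidyanathan. *Multirate Systems and Filter Banks.* Prentice Hall, 1993.

[13] A. Kitaev. Anyons in an exactly solved model and beyond. Ann. Physics 321, 2006.

[14] J. Hodges, E. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. Ann. Math. Statist. 27, 1956.

[15] J. Seberry Wallis. On the existence of Hadamard matrices. J. Combin. Theory Ser. A 21, 1976.

[16] W. Gragg. The QR algorithm for unitary Hessenberg matrices. J. Comput. Appl. Math. 16, 1986.

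## Appendix A: Auxiliary Lemmas

The first lemma rounds a triangular matrix to a contraction with few states. Its bound on the lag is a finite version of the classical relation between delay and state dimension in lossless systems [10, 12]. See also the flow of a unitary matrix in [13].

**Lemma 7.** *Let $A$ be upper triangular of size $N\times N$, let $\Delta=\|A^\top A-I\|_F^2$, and let $\eta\in(0,1)$. Let $k$ be the number of eigenvalues of $A^\top A$ below $\eta$, so that $k\le\Delta/(1-\eta)^2$. There is an upper-triangular $U$ with $k$ states such that $I-U^\top U$ is positive semidefinite of rank $k$ and $\|A-U\|_F^2\le\Delta/\eta$. Moreover, for every $w>0$,*
$$
\sum_{i\le j}\Big(1-\frac{j-i}w\Big)_+U_{ij}^2\ \ge\ N-k-\frac{Nk}w. \tag{3}
$$

*Proof.* Form $G$ from $A^\top A$ by replacing each eigenvalue below $\eta$ with $1$. Write $G=R^\top R$, where $R$ is upper triangular with positive diagonal, and put $U=AR^{-1}$. Then
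$$
I-U^\top U=R^{-\top}(G-A^\top A)R^{-1}
$$
is positive semidefinite of rank $k$. In particular, $U$ is a contraction and $\|U\|_F^2\ge N-k$.

Since $A-U=U(R-I)$ and $R_{ii}\ge1+\log R_{ii}$,
$$
\|A-U\|_F^2\le\operatorname{tr}G-2\sum_iR_{ii}+N\le\operatorname{tr}G-N-\log\det G.
$$
Each eigenvalue $x$ of $G$ contributes $x-1-\log x\le(x-1)^2/x\le(x-1)^2/\eta$. This proves the distance bound.

Now write $U=\begin{bmatrix}U_1&U_2\\0&U_3\end{bmatrix}$ with $U_1$ of size $t\times t$. We have $U_2U_2^\top\preceq I-U_1U_1^\top$. The right side has the same spectrum as $I-U_1^\top U_1$, which is a principal submatrix of $I-U^\top U$. Hence $\operatorname{rank}U_2\le k$ and $\|U_2\|_F^2\le k$. Summing over $t$ gives $\sum_{i\le j}(j-i)U_{ij}^2\le Nk$, and (3) follows from $x_+\ge x$. ∎

The next lemma completes a square, as in the classical minimization of $\int f^2$ under a moment constraint [14].

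**Lemma 8.** *In Lemma 7, suppose $w\to\infty$, $w=o(N)$ and $\Delta=O(w)$, and take $\eta=\sqrt{w/N}$. Then $k\le\Delta+o(w)$, $\|A-U\|_F^2=o(N)$, and*
$$
\|A\circ A-\Pi^w\|_F^2\le\|A\|_4^4+\frac{4Nk}{w^2}-\Big(\frac83-o(1)\Big)\frac Nw. \tag{4}
$$

*Proof.* The first two claims follow directly from Lemma 7. By Cauchy–Schwarz,
$$
\sum_{i,j}|A_{ij}^2-U_{ij}^2|\le\|A-U\|_F\|A+U\|_F=o(N). \tag{5}
$$
Thus (3) gives $\langle A\circ A,\Pi^w\rangle\ge\frac2w(N-Nk/w-o(N))$. A Riemann sum gives $\|\Pi^w\|_F^2=(\frac43+o(1))N/w$. Expanding the left side of (4) finishes the proof. ∎

The matching construction is a time-varying bank of orthogonal delay channels, in the spirit of paraunitary filter banks [12]. We use two facts about orders of Hadamard matrices.

- For each positive integer $r$, the number $2^ur$ is a Hadamard order for all sufficiently large $u$ [15].
- Products of Hadamard orders are Hadamard orders. The orders $2^i12^j$ approximate every large number within a factor $1+o(1)$, because $\log12/\log2$ is irrational.

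**Lemma 9.** *Fix an integer $m\ge1$, and let $w\to\infty$ with $w=o(n)$. For large $n$, there is an upper-triangular $n\times n$ matrix $\Lambda$ with $\|\Lambda\|_F^2=n-D$ and*
$$
\|\Lambda\|_4^4\le\Big(\frac43+o(1)\Big)\frac nw,\qquad \frac w3\le D\le\Big(\frac13+\frac2m\Big)w,
$$
*such that $\sum_i(r_i-1)^2$ and $\sum_j(s_j-1)^2$ are both at most $4w/m$.*

*Proof.* **1. Channels.** Choose $u$ so that $J=2^um(m+1)/2$ is a Hadamard order. Let $f_1,\dots,f_J$ be an orthonormal basis of $\mathbb R^J$ with entries $\pm J^{-1/2}$. Give each channel $a\in[J]$ a delay $\ell_a\in[m]$, using the delay $\ell$ exactly $\nu_\ell=2^u(m+1-\ell)$ times. Then
$$
\frac1J\sum_a\ell_a=\frac{m+2}3,\qquad \sum_\ell\Big(\frac{\nu_\ell}J\Big)^2=\frac{2(2m+1)}{3m(m+1)}\le\frac4{3m}.
$$

Take $g=2^{v}2^i12^j\prod_\ell\nu_\ell$, with $v$ fixed and large enough that every $g/\nu_\ell$ is a Hadamard order. Choose $i,j$ so that the block size $b=Jg$ equals $(1+o(1))w/m$.

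To the $\nu_\ell$ channels of delay $\ell$, assign the $\nu_\ell$ cyclic shift matrices of size $\nu_\ell$. Tensor each with an orthogonally scaled Hadamard matrix of order $g/\nu_\ell$, and call the result $Q_a$. Each $Q_a$ is orthogonal, with nonzero entries $\pm\sqrt{\nu_\ell/g}$. For each delay, the supports of the $Q_a$ partition $[g]^2$.

**2. Staggered delays.** Let $T=\lfloor n/b\rfloor$, which tends to infinity. Choose pairwise disjoint sets
$$
I_a^-\subset\{T-mJ,\dots,T-1\},\qquad I_a^+\subset\{2,\dots,mJ+1\},\qquad |I_a^\pm|=\ell_a-1.
$$
Let $S_a$ be the $T\times T$ zero-one matrix of the increasing bijection from the rows $[T-1]\setminus I_a^-$ to the columns $\{2,\dots,T\}\setminus I_a^+$.

The $t$-th of these rows is at most $t+\ell_a-1$, and equals $t$ if $t<T-mJ$. The $t$-th of these columns is at least $t+1$, and equals $t+\ell_a$ if $t>mJ$. So, for large $T$, the matrix $S_a$ is strictly upper triangular and sends $t$ to $t+\ell_a$ whenever $mJ<t<T-mJ$. Define
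$$
\Lambda=\sum_aS_a\otimes f_af_a^\top\otimes Q_a,
$$
padded with zeros to size $n\times n$.

**3. Orthogonality.** Apart from the padding, $\Lambda\Lambda^\top=\sum_aS_aS_a^\top\otimes f_af_a^\top\otimes I_g$. This is a projection, so $\|\Lambda\|_F^2=n-D$ and $D$ is its corank:
$$
D=g\sum_a\ell_a+(n-Tb)\in\Big[\frac{m+2}3\,b,\ \frac{m+5}3\,b\Big].
$$
We have $r_i=0$ on at most $2b$ rows, $r_i=1-1/J$ on at most $mJb$ rows, and $r_i=1$ elsewhere. Since $J\ge m$, this gives $\sum_i(r_i-1)^2\le3b\le4w/m$. The same count applies to the columns.

**4. Flatness.** In a block row with $mJ<t<T-mJ$, every entry of the block at lag $\ell$ has square $\nu_\ell/(J^2g)$. This block contributes $(\nu_\ell/J)^2$ to $\|\Lambda\|_4^4$. In each of the remaining $O(1)$ block rows, the squared entries are at most $J/g$ and sum to at most $b$, so the contribution is at most $J^2$. Hence $\|\Lambda\|_4^4\le4T/(3m)+O(1)$, as required. ∎

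For one state we need an exact constant. We use the standard parametrization of orthogonal Hessenberg matrices by rotations [16].

**Lemma 10.** *Let $U$ be upper triangular of size $N\times N$, with $I-U^\top U$ positive semidefinite of rank one. Then $\|U\|_4^4\ge\omega N-O(1)$. If $\|U\|_4^4\le(\omega+o(1))N$, then $\sum_{i\le j}|U_{ij}^2-\pi_{j-i}|=o(N)$.*

*Proof.* Write $I-U^\top U=aa^\top$, and place $a^\top$ above $U$ as row $0$. The resulting columns $u_j\in\operatorname{span}(e_0,\dots,e_j)$ are orthonormal. Starting from $\phi_0=e_0$, induction gives angles $\theta_j$ with
$$
u_j=\cos\theta_j\,e_j+\sin\theta_j\,\phi_{j-1},\qquad \phi_j=\sin\theta_j\,e_j-\cos\theta_j\,\phi_{j-1}. \tag{6}
$$
Here the unit vector $\phi_j$ spans the orthogonal complement of $u_1,\dots,u_j$ in $\operatorname{span}(e_0,\dots,e_j)$. Put $t_j=\cos^2\theta_j$ and $m_j=\|\phi_j\|_4^4$, both in $[0,1]$. Then
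$$
\|u_j\|_4^4=t_j^2+(1-t_j)^2m_{j-1},\qquad m_j=(1-t_j)^2+t_j^2m_{j-1}. \tag{7}
$$

Define the potential $V(m)=\sigma(m-\sigma)-\frac12(m-\sigma)^2$. For $(t,m)\in[0,1]^2$, put $m'=(1-t)^2+t^2m$ and
$$
\Psi(t,m)=t^2+(1-t)^2m+V(m')-V(m)-\omega.
$$
Let $x=m-\sigma$, $z=\sqrt2(t-\sigma)$ and $y=1-t$. Using $\sigma^2=1-2\sigma$ and $\omega=\sigma^2+2\sigma^3$, we get
$$
m'-\sigma=t^2x-yz,\qquad t^2+y^2m+\sigma(m'-m)-\omega=z^2-yxz.
$$
Therefore
$$
\Psi=\big(1-\tfrac12y^2\big)z^2-y(1-t^2)xz+\tfrac12(1-t^4)x^2.
$$
For $0<t<1$, this form in $(x,z)$ is positive definite, since $y^2(1-t^2)^2<(2-y^2)(1-t^4)$. For $t=1$, it equals $z^2>0$. For $t=0$, it equals $\frac12(z-x)^2$, which is positive because $z=-\sqrt2\sigma<-\sigma\le x$. So $\Psi\ge0$, with equality only at $(\sigma,\sigma)$.

Row $0$ contributes at most $1$ to the sum of fourth powers. Telescoping $V$ now gives
$$
\|U\|_4^4\ge\omega N+\sum_j\Psi(t_j,m_{j-1})-O(1),
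$$
which proves the first claim.

Under the second hypothesis, compactness gives $\sum_j|t_j-\sigma|=o(N)$. By (6), we have $U_{jj}^2=t_j$ and $U_{ij}^2=(1-t_i)t_{i+1}\cdots t_{j-1}(1-t_j)$ for $i<j$. Since $(1-\sigma)^2=2\sigma^2$, it follows that $\sum_i|U_{i,i+\ell}^2-\pi_\ell|=o(N)$ for each fixed $\ell$. As $\|U\|_F^2\le N$, the total mass at lags above $L$ is at most $N\sum_{\ell>L}\pi_\ell+o(N)$. Letting $L\to\infty$ completes the proof. ∎

The last lemma removes one demonstration at negligible cost.

**Lemma 11.** *Fix $d$. Let $A$ be causal of size $(n+1)\times(N+1)$, with $\mathcal E(A)=O(\sqrt n)$. Then some causal $n\times N$ matrix $A'$ satisfies $\mathcal E(A')\le\mathcal E(A)+o(1)$ and $\|A'\|_F^2=\|A\|_F^2-1+o(1)$.*

*Proof.* Put $\varepsilon=n^{-1/4}$. Each of $\|A\|_4^4$, $\|AA^\top-I\|_F^2$ and $\|A^\top A-I\|_F^2$ is $O(\varepsilon^{-2})$.

For $j\in[n]$, let $v$ be column $j$ and $\rho^\top$ be row $j+1$, each without their common entry $A_{j+1,j}=0$. Let $B$ be $A$ with this row and column removed. Up to the order of its entries, column $j+1$ of $AA^\top-I$ is $(B\rho,\|\rho\|^2-1)$. Likewise, column $j$ of $A^\top A-I$ is $(B^\top v,\|v\|^2-1)$. By averaging over $j$, we can arrange that
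$$
\|v\|_4^2,\quad \|\rho\|_4^2,\quad \|B\rho\|,\quad \|B^\top v\|,\quad \big|\|v\|^2-1\big|,\quad \big|\|\rho\|^2-1\big|
$$
are all $O(\varepsilon)$.

Set $A'=B+\xi v\rho^\top$, where $\xi$ is a uniform sign. The matrix $B$ is causal. In the new indexing, $v\rho^\top$ is supported on rows $\le j$ and columns $\ge j$, so $A'$ is causal too. For either sign, expanding the square gives $\|A'\|_F^2=\|A\|_F^2-1+O(\varepsilon)$.

By Cauchy–Schwarz,
$$
\mathbb E\|A'\|_4^4\le\|B\|_4^4+6\|B\|_4^2\|v\|_4^2\|\rho\|_4^2+\|v\|_4^4\|\rho\|_4^4\le\|A\|_4^4+O(\varepsilon).
$$
Next, write $A'A'^\top-I=H+\Gamma$. Here $H=BB^\top+vv^\top-I$ is a principal submatrix of $AA^\top-I$, and
$$
\Gamma=(\|\rho\|^2-1)vv^\top+\xi(B\rho v^\top+v\rho^\top B^\top),\qquad \|\Gamma\|_F=O(\varepsilon).
$$
We have $v^\top Hv=\|B^\top v\|^2+\|v\|^4-\|v\|^2=O(\varepsilon)$, and $|\sum_iH_{ii}v_i^2|\le\|H\|_F\|v\|_4^2=O(1)$. Hence both $\mathbb E\langle H,\Gamma\rangle$ and $\mathbb E\sum_iH_{ii}\Gamma_{ii}$ are $O(\varepsilon)$.

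So the Gram term and the row term of (2) increase by at most $O(\varepsilon)$ in expectation. The transposed argument handles the column term. Choose the better sign. ∎

## Appendix B: Proof of Theoretical Results

The ratios $\alpha/\delta$, $\beta/\delta$ and $\gamma/\delta$ are bounded uniformly in $d$. Put $\kappa=\beta+\gamma+\delta$ and
$$
F(\Lambda)=\alpha\|\Lambda\|_4^4+\beta\sum_ir_i^2+\gamma\sum_js_j^2+\delta\|\Lambda\Lambda^\top\|_F^2.
$$
With $S=\|\Lambda\|_F^2$, we have
$$
\mathcal E=F-2\kappa S+\kappa n+\iota\gamma. \tag{8}
$$
We use the following two operations.

- **Normalizing.** If $\iota=0$, normalizing $\Lambda$ changes $\mathcal E$ to $(n/S)^2(F-\kappa S^2/n)$, which is at most $(n/S)^2\mathcal E(\Lambda)$.
- **Padding.** Let $\bar\Lambda$ be $\Lambda$ with $\iota$ zero rows appended. It is square and upper triangular, and $\|\bar\Lambda^\top\bar\Lambda-I\|_F^2=D+\iota$.

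### B.1 Proof of Proposition 1

For fixed $K$, Isserlis' formula gives
$$
\mathbb E\|XKX^\top\|_F^2=d(d-1)\|K\|_F^2+d\big[(\operatorname{tr}K)^2+\|K\|_F^2+\operatorname{tr}K^2\big].
$$
Since $\mathcal L=d^{-1}\mathbb E\|XKX^\top-I\|_F^2$, we obtain $\mathcal L=(1-M)^2+\mathcal V$, where
$$
M=\mathbb E\operatorname{tr}K,\qquad \mathcal V=\operatorname{Var}(\operatorname{tr}K)+\mathbb E\big[d\|K\|_F^2+\operatorname{tr}K^2\big].
$$

Put $G=\Lambda\Lambda^\top$, $C_{ik}=\sum_j\Lambda_{ij}^2\Lambda_{kj}^2$ and $g_i=\sum_ta_t+cr_i$. Independence of the masks gives
$$
\mathbb EK_{ii}=p^3g_i,\qquad \mathbb EK_{ii}^2=p^4g_i^2+p^3q\Big(\sum_ta_t^2+c^2C_{ii}\Big).
$$
For $i\ne k$, it gives
$$
\operatorname{Cov}(K_{ii},K_{kk})=p^5qc^2C_{ik},\qquad \mathbb EK_{ik}^2=c^2(p^4G_{ik}^2+p^3qC_{ik}),\qquad \mathbb EK_{ik}K_{ki}=p^2\,\mathbb EK_{ik}^2.
$$
Using $\beta+\delta=(d+2)p-p^3$ and $\alpha+\gamma=(d+2)q$, we sum these to get
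$$
\frac{\mathcal V}{p^3}=(\beta+\delta)\sum_ig_i^2+(\alpha+\gamma)\Big(n\sum_ta_t^2+c^2\|\Lambda\|_4^4\Big)+c^2\sum_{i\ne k}(\delta G_{ik}^2+\gamma C_{ik}).
$$

If $M=0$, then $\mathcal L\ge1$. Otherwise, optimizing the common scale of $(a_t,c)$ gives $\mathcal L/(1-\mathcal L)=\mathcal V/M^2$. This ratio is scale invariant, so we may assume $\sum_ta_t+c=1$. Then $M=p^3n$ and $g_i=1+c(r_i-1)$. We also have
$$
\sum_{i\ne k}G_{ik}^2=D-\sum_i(r_i-1)^2,\qquad \sum_{i\ne k}C_{ik}=n-\iota+\sum_j(s_j-1)^2-\|\Lambda\|_4^4.
$$
Substitution yields
$$
\mathcal V/p^3=n(\beta+\delta)+n(\alpha+\gamma)\sum_ta_t^2+c^2\big(\gamma(n-\iota)+\mathcal E\big).
$$
Minimizing subject to $\sum_ta_t+c=1$, by Cauchy–Schwarz, gives the formula. ∎

### B.2 Proof of Proposition 2

Cauchy–Schwarz gives $\|\Lambda\|_4^4\ge n/N$ and $\sum_j(s_j-1)^2\ge\iota/N$. The resulting bound on $\mathcal E$ is attained exactly when all entries are $\pm N^{-1/2}$ and $D=0$. If $\iota=1$, the row completing such a $\Lambda$ to an orthogonal matrix has squared entries $1-n/N=1/N$. The completion is therefore a scaled Hadamard matrix.

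For the upper bound, take the orthogonal Hartley matrix with entries $N^{-1/2}(\cos+\sin)(2\pi ij/N)$. Delete its constant row if $\iota=1$. Its squared entries are at most $2/N$, so $\|\Lambda\|_4^4\le2$, and the other terms total $\iota\gamma/N$. ∎

### B.3 Proof of Theorem 3

Here $w\to\infty$ and $w=O(\sqrt n)$. We have
$$
\sqrt{\alpha\delta n}=\delta\sqrt\tau,\qquad \alpha n/w=\tfrac12\delta\sqrt\tau,\qquad 4\alpha n/w^2=\delta.
$$

**1. Upper bound.** The matrix of Lemma 9 has $\mathcal E\le(\frac43+O(1/m)+o(1))\delta\sqrt\tau$. Normalizing multiplies this by at most $1+o(1)$. If $\iota=1$, append a zero column, at cost $\gamma=o(\delta\sqrt\tau)$. Let $n\to\infty$ and then $m\to\infty$.

**2. Lower bound and profile.** It suffices to consider $\Lambda$ with $\mathcal E(\Lambda)\le2\delta\sqrt\tau$, so that $D\le w$. Apply Lemma 8 to $\bar\Lambda$ and multiply (4) by $\alpha$. Since $k\le D+o(w)$,
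$$
\begin{aligned}
0\le\alpha\|\bar\Lambda\circ\bar\Lambda-\Pi^w\|_F^2
&\le\alpha\|\Lambda\|_4^4+\delta k-\big(\tfrac43-o(1)\big)\delta\sqrt\tau\\
&\le\mathcal E(\Lambda)-\big(\tfrac43-o(1)\big)\delta\sqrt\tau.
\end{aligned}
$$
This proves the lower bound. For asymptotically optimal $\Lambda$, every expression in the chain is $o(\delta\sqrt\tau)$. Since $\alpha\|\Pi^w\|_F^2\sim\frac23\delta\sqrt\tau$, the profile statement follows.

**3. Number of states.** The profile implies $\alpha\|\Lambda\|_4^4\sim\frac23\delta\sqrt\tau$. The chain then forces $k\sim\frac23\sqrt\tau=w/3$. The first $n$ rows of $U$ give the required approximation. ∎

### B.4 Proof of Theorem 4

**1. Lower bounds.** Let $\tau\to\tau_0\le7$, and let $\Lambda$ be optimal. Comparison with the identity, padded by $\iota$ zero columns, gives $\mathcal E\le\alpha n+\iota\gamma$. Hence $D=O(1)$.

Apply Lemma 7 to $\bar\Lambda$ with $\eta=n^{-1/4}$. Then $k\le D+\iota+o(1)$ and $\|\bar\Lambda-U\|_4\le\|\bar\Lambda-U\|_F=O(n^{1/8})$. Since $\|U\|_4^4\le N$, we get $\|\Lambda\|_4^4=\|U\|_4^4+o(n)$. Consequently,
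$$
\mathcal E/\delta+\iota\ge k+\tau_0\|U\|_4^4/n-o(1).
$$

If $k=0$, then $U$ is a diagonal sign matrix. If $k=1$, Lemma 10 applies. If $k\ge2$, put $P_{ij}=\frac14(1-\frac{j-i}7)_+\mathbf 1\{i\le j\}$. Then $\|P\|_F^2\le5N/28$, and (3) gives
$$
\|U\|_4^4\ge2\langle U\circ U,P\rangle-\|P\|_F^2\ge\frac{9-2k}{28}N-\frac k2.
$$
The expression $k+\tau_0(9-2k)/28$ increases with $k$. Up to $o(1)$, we therefore have
$$
\mathcal E/\delta+\iota\ \ge\
\begin{cases}
\tau_0,&k=0,\\
1+\omega\tau_0,&k=1,\\
2+5\tau_0/28,&k\ge2.
\end{cases}
$$
The third value exceeds the second, because $7(\omega-5/28)<0.95$. The first is below the second when $\tau_0<\tau_*$ and above it when $\tau_0>\tau_*$.

**2. Part (a).** Let $\iota=0$. Suppose $\Lambda$ is normalized and all eigenvalues of $\Lambda^\top\Lambda$ are at least some $\eta\in(0,1)$. The matrix $U$ of Lemma 7 is then diagonal, so $\sum_{i<j}\Lambda_{ij}^2\le D/\eta$. Using $\Lambda_{ii}^4\ge2\Lambda_{ii}^2-1$, we obtain
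$$
\mathcal E(\Lambda)\ge\alpha n+(\delta-2\alpha/\eta)D. \tag{9}
$$
Every diagonal sign matrix has $\mathcal E=\alpha n=\delta\tau$. So if $n\eta>2\tau$, an optimal matrix satisfying (9) has $D=0$ and is a diagonal sign matrix.

If $\tau\le\frac14$, optimality gives $D\le\frac14$, and we may take $\eta=\frac12$. If $\tau_0<\tau_*$, Step 1 forces $k=0$ for large $n$, and we may take $\eta=n^{-1/4}$. In both cases $n\eta>2\tau$.

**3. Part (b).** Put $L=\lfloor\sqrt n\rfloor$. Run (6) for $n$ steps, with $t_j=1-1/(L+1-j)$ for $j\le L$ and $t_j=\sigma$ afterwards. Take the columns $u_1,\dots,u_n$, followed by $\phi_n$ if $\iota=1$. Row $0$ has squared entries $1/L$ in the first $L$ columns and zeros elsewhere. Delete this row.

The result is causal, with $D=1-\iota$ and squared norm $n-1+\iota$. It satisfies $\sum_j(s_j-1)^2=1/L$ and $\sum_i(r_i-1)^2\le D$. By (7), $m_j-\sigma=\sigma^2(m_{j-1}-\sigma)$ for $j>L$, so the sum of fourth powers is $(\omega+o(1))n$. Also $\beta=o(\delta)$, since $\delta=\alpha n/\tau\to\infty$. After normalizing,
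$$
\min\mathcal E/\delta+\iota\le1+\omega\tau_0+o(1).
$$

For an optimal $\Lambda$, Step 1 now excludes $k\ge2$. It excludes $k=0$ when $\iota=0$, because $\tau_0>\tau_*$. When $\iota=1$, the matrix $\bar\Lambda$ is singular, so again $k\ne0$. Thus $k=1$, and the two bounds on $\mathcal E$ match. As $\tau_0>0$, we also get $\|U\|_4^4\le(\omega+o(1))N$. Lemma 10 gives the profile of $U$, and the estimate (5) transfers it to $\Lambda$. ∎

### B.5 Proof of Theorem 5

If the last row were very small, we could lower $\mathcal E$ by appending a position at the end and removing one elsewhere.

**1. Optimality conditions.** Let $\Lambda$ be optimal and put $\mu=F(\Lambda)/n$. Theorem 3 and (8) give $\mu=\kappa+O(n^{-1/2})$. By homogeneity, every causal $n\times N$ matrix $A$ satisfies
$$
F(A)\ge\mu\|A\|_F^4/n\ge2\mu\|A\|_F^2-\mu n.
$$
So $\Lambda$ minimizes $F-2\mu\|\cdot\|_F^2$ over all causal matrices, and
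$$
\mathcal E(A)\ge\mathcal E(\Lambda)+2(\mu-\kappa)(\|A\|_F^2-n). \tag{10}
$$

Let $v$ be the last column of $\Lambda$, none of whose entries is masked. Put $s=\|v\|^2$, $G'=\Lambda\Lambda^\top-vv^\top$ and $\lambda=\mu-(\gamma+\delta)s$. The part of $F-2\mu\|\cdot\|_F^2$ that depends on $v$ is
$$
(\alpha+\beta)\|v\|_4^4+(\gamma+\delta)s^2+2\beta\sum_iG'_{ii}v_i^2+2\delta v^\top G'v-2\mu s.
$$
Its radial derivative vanishes, so
$$
(\alpha+\beta)\|v\|_4^4+\beta\sum_iG'_{ii}v_i^2+\delta v^\top G'v=\lambda s.
$$
Since $G'\succeq0$ and $r_i=G'_{ii}+v_i^2$, this implies
$$
(\alpha+\beta)\|v\|_4^4\le\lambda s,\qquad \beta\sum_ir_iv_i^2\le\lambda s. \tag{11}
$$
In particular $\lambda s\ge0$, so $s\le\mu/(\gamma+\delta)$. This is at most $3$ for large $n$, because $\beta<2\delta$.

The second derivative in $v_n$ is nonnegative. As $\alpha+\kappa=d+2-p^3$, this gives
$$
\lambda\le(\beta+\delta)G'_{nn}+(3\alpha+3\beta+2\gamma+2\delta)v_n^2\le3(d+2)r_n.
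$$
Since $r_n=\sum_{j\ge n}\Lambda_{nj}^2$, it remains to prove $\lambda\ge\beta^2/(3(d+2))$. This is clear if $\lambda\ge\beta$. Assume $\lambda<\beta$, which implies $s\ge1-o(1)$.

**2. Appending a position.** Put $z_i=\xi_iv_i/\sqrt s$, where the $\xi_i$ are independent uniform signs. Append the column $z$ to $\Lambda$, and then append a zero row. The result $A$ is causal, with $\|A\|_F^2=n+1$. By (8) and (11),
$$
\begin{aligned}
\mathbb E\,\mathcal E(A)-\mathcal E(\Lambda)
&=-\beta+(\alpha+\beta)\|z\|_4^4+2(\beta+\delta)\sum_ir_iz_i^2\\
&\le-\beta+\lambda\,\frac{3\beta+2\delta}\beta+o(1).
\end{aligned}
$$
Fix signs for which this upper bound holds.

**3. Removing a position.** We have $\mathcal E(A)=O(\sqrt n)$. Lemma 11 produces a causal $n\times N$ matrix $A'$ with $\|A'\|_F^2=n+o(1)$ and $\mathcal E(A')\le\mathcal E(A)+o(1)$. By (10), $\mathcal E(A')\ge\mathcal E(\Lambda)-o(1)$. Combining these bounds gives
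$$
\lambda\ge\frac{\beta^2}{3\beta+2\delta}-o(1).
$$
Since $3\beta+2\delta<3(d+2)$, the claim follows for large $n$. ∎

### B.6 Proof of Proposition 6

Let $\Delta=\|AA^\top-I\|_F^2=\|A^\top A-I\|_F^2$, and apply Lemma 8 with $w=3\Delta$. The left side of (4) is nonnegative, so
$$
\|A\|_4^4\ge\Big(\frac89-\frac49-o(1)\Big)\frac n\Delta.
$$
The matrices of Lemma 9 satisfy the hypotheses, and for them the product is at most $(\frac49+\frac8{3m}+o(1))n$. Since $m$ is arbitrary, the constant is best possible. ∎
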